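# Neural network trained by SGD matches every constant-degree learner, up to symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample efficiency of randomly initialized neural networks trained by SGD. Lee, Oko, Suzuki and Wu showed that SGD with reused data computes powers of the labels, and thereby learns Gaussian single-index polynomials from nearly linearly many samples. We prove that SGD on the squared loss can compute *every* constant-degree polynomial of the training set that respects the symmetry of the initialization.

We consider a polynomially wide network with a shared hidden layer and average pooling. It has independent random weights, any non-polynomial analytic activation, and time-independent step sizes. We train it on $n$ examples and refit its linear head on a held-out set whose size does not depend on the dimension. Under moment conditions alone, the resulting predictor competes with every degree-$D$ polynomial learner that uses the same $n$ examples, even one that knows the data distribution up to that symmetry. No part of the algorithm is designed for the competitor or the distribution.

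As consequences, for any $\gamma>0$, the algorithm learns single-index models of generative exponent $p_*$ from $d^{(p_*/2\vee1)+\gamma}$ samples, even polynomial additive models with $r$ directions from $d^{1+\gamma}\mathrm{poly}(r)$ samples, and juntas from $d^{\gamma}$ samples.

## 1 Introduction

In a regression problem, a learner receives independent examples $S=(x_i,y_i)_{i\le n}$ from a distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R$ and predicts the label of a new input. Much of the theory of feature learning concerns one family of distributions, the single-index model
$$y=\sigma_*(\langle x,\theta\rangle)+\varsigma,\qquad x\sim\mathcal N(0,I_d). \tag{1.1}$$
For this family, online SGD on one neuron needs about $d^{(p-1)\vee1}$ samples [BGJ21]. Here the *information exponent* $p$ is the lowest positive degree in the Hermite expansion of $\sigma_*$. Statistical query and low-degree algorithms need about $d^{p_*/2\vee 1}$ samples [DPLB24], where the *generative exponent* $p_*$ is the least information exponent obtainable by transforming the label.

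Building on [DTA+24], Lee, Oko, Suzuki and Wu [LOSW24] showed that SGD can perform such a transformation by itself; see also the concurrent work [ADK+24]. The Taylor expansion of two steps on the same example contains powers of the label. Some power has information exponent $p_*$, and a random activation gives that power a nonzero coefficient. The resulting sample complexity is $\tilde O(d^{(p_*-1)\vee1})$.

Label powers are the right statistics for (1.1), but other problems call for other statistics, such as products of empirical matrices, contractions of moment tensors, or powers of empirical Fourier coefficients. All of these are low-degree polynomials of the training set, a standard benchmark for efficient estimation [KWB19, SW22]. Guarantees for networks have approached this benchmark one problem at a time, often with a training rule adapted to the problem. We ask:

> *Can one randomly initialized network, trained by SGD on the squared loss, match all constant-degree learners at once, on every problem and at the same sample size?*

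### 1.1 Our Contributions

There is one known obstruction. SGD inherits the symmetry group $G$ of its initialization [Ng04, AB22], so it cannot compete with a learner that knows how the problem is oriented under $G$. We show that at constant degree this is the only obstruction.

**Theorem (informal).** *Fix $D$. Train a randomly initialized pooled network of polynomial width by SGD on $n$ examples, and refit its $O_D(1)$ output weights on $n'$ more. Then, on every distribution satisfying mild moment bounds,*
$$\text{risk of the network}\ \le\ \inf_{P}\ \big(\text{risk of }P\text{ on a }G\text{-randomized copy of the problem}\big)+O_D(n'^{-1/3})+o(1),$$
*where $P$ ranges over degree-$D$ learners with polynomially bounded coefficients that use $n$ examples.*

- **No algorithm is encoded in the network.** The activation can be tanh, softplus or GELU. The weights are random, the step sizes do not vary in time, and the data order is arbitrary. One training run competes with all the learners simultaneously.
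- **The sample size is preserved.** Apart from the held-out set, whose size depends only on $D$ and the accuracy, not even a constant factor is lost.
- **The usual ways of presenting data are all covered.** With batch size one, the theorem covers a single pass, the twice-repeated schedule of [LOSW24], and multiple reshuffled epochs. For nearly orthogonal inputs, such as Gaussian or Boolean ones, it covers every batch size, including full-batch gradient descent.
- **A learning guarantee now only requires a polynomial estimator.** Section 5 derives three such guarantees without any further analysis of training dynamics.

The result concerns sample complexity with polynomial resources. It uses weight sharing, inverse-polynomial step sizes and a polynomially large head, and the exponents depend on $D$.

## 2 Problem Setting and Prior Works

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. An integer $\Lambda$ bounds all problem sizes, and $o(1)$ refers to $\Lambda\to\infty$ with the degree and the activation fixed. In $\Lambda^{O(1)}$ the exponent depends only on $D$. We write $\mathsf{He}_k$ for the normalized Hermite polynomials.

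### 2.1 Polynomial Learners and Symmetry

**Definition 1 (Polynomial learner).** Let $\mathcal A_{D,\Lambda}$ be the set of polynomials $P(S,x)$, in the entries of the training set and the test input, with total degree at most $D$ and coefficients in $[-\Lambda,\Lambda]$. We call $P$ *label-weighted* if every monomial that contains an entry of $x_i$ also contains $y_i$.

The risk of a predictor $\hat f$ is $\mathcal R_{\mathcal D}(\hat f)=\mathbb E(y-\hat f(x))^2$. The expectation includes the training data and all internal randomness.

Let $G\subseteq O(d)$ be a compact group, and let $U\mathcal D$ be the law of $(Ux,y)$. Define
$$\mathcal R^G_{\mathcal D}(P)=\mathbb E_{U\sim\mathrm{Haar}(G)}\,\mathcal R_{U\mathcal D}(P).$$
Let $\bar P$ be the average of $P$ over permutations of the examples and over the simultaneous action of $G$ on $x_1,\dots,x_n,x$. Jensen's inequality gives
$$\mathcal R_{\mathcal D}(\bar P)\le\mathcal R^G_{\mathcal D}(P). \tag{2.1}$$
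If a class of distributions is closed under $G$, a worst-case guarantee for $P$ on that class also bounds $\mathcal R^G_{\mathcal D}(P)$ for every member.

### 2.2 Can Gradient Descent Be Universal Without Being Programmed?

**Emulation.** SGD can emulate any efficient learning algorithm when the architecture and the initial weights encode that algorithm [AS20, AKM+21]. Abbe and Boix-Adserà [AB22] asked what survives for regular architectures with random initialization. They proved lower bounds from symmetry and characterized polynomial-time *weak* learnability on the sphere and the hypercube. Our class of competitors is smaller than that of [AS20]. In exchange, nothing is programmed, and the comparison holds at the same risk and sample size.

**Particular models.** For (1.1), the rate $\tilde O(d^{p_*/2\vee1})$ is attained in [CWL+25] using generalized gradients and weight perturbation. Langevin dynamics with iterate averaging is analyzed in [WDL26], with any label transformation applied beforehand. The role of the learning rate is studied in [TME25], and full-batch training with a quadratic link in [KJW+26]. The lower bounds of [BS26] concern the alignment of first-layer weights with the target. They are consistent with our result, in which these weights barely move.

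**Related techniques.** From [LOSW24] we take the plan of expanding SGD in a Taylor series, using randomness to make coefficients nonzero, and finishing with ridge regression. Tree expansions of iterative schemes go back to [But63], and diagrams are used for wide networks in [DG20]. Invariant low-degree estimators are described by graphs in [MW22, KMW24]. Graph sums are estimated by random sketches in [KMSS12]. Ordered sums over a data stream, and linear readouts of a random recurrence, are the subject of [DET20, CGG+22].

### 2.3 Challenges in Establishing Universality

**All statistics must be separated at once.** It is not enough that each polynomial appears with a nonzero coefficient. The head must isolate any chosen polynomial and cancel all the others, many of which are larger by powers of $d$. We therefore need a coefficient matrix to have full rank, with conditioning independent of $n$ and $d$.

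**The recurrence is not arbitrary.** All layers move together and interact through the residual. Moreover, in a gradient system, a coordinate that drives another coordinate is also driven by it. Universality results for generic recurrences do not apply.

## 3 Matching Constant-degree Learners at the Same Sample Size

### 3.1 Training Algorithm

The network maps $x$ to $N$ tokens, each consisting of a linear embedding and a trainable position vector. It then applies a shared hidden layer, average pooling and a linear head:
$$u_j(x)=(\varepsilon W_jx,\ \beta_j)\in\mathbb R^{2m},\qquad \phi_k(x)=\frac1N\sum_{j=1}^N\sigma\big(\langle A_k,u_j(x)\rangle+b_k\big),\qquad f(x)=c+\sum_{k=1}^Ma_k\phi_k(x).$$
Here $W_j\in\mathbb R^{m\times d}$ and $\beta_j\in\mathbb R^m$. As a function of $x$, this is a two-layer network with $NM$ neurons. We write $\omega=(A,b,a)$ for the shared parameters and set
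$$g(u;\omega)=\sum_ka_k\sigma(\langle A_k,u\rangle+b_k).$$

**Assumption 1.** The activation $\sigma$ is real-analytic on $\mathbb R$ and is not a polynomial. The initialization law $\mu$ and the group $G$ form one of the following pairs.

| $\mu$ | $G$ |
|---|---|
| $\mathcal N(0,1)$ | orthogonal matrices |
| $\mathrm{Unif}[-\sqrt3,\sqrt3]$ | signed permutations |
| $\mathrm{Exp}(1)$ | permutations |

**Assumption 2.** Every index in $[n]$ occurs in exactly $R\ge1$ of the batches $\mathcal B_1,\dots,\mathcal B_T\subseteq[n]$. In addition, at least one of the following holds:

- (a) every batch has size one;
- (b) $\max_{i,i'}\big|\langle x_i,x_{i'}\rangle/d-\mathbb 1\{i=i'\}\big|\le\Lambda^{-1/D}$.

> **Algorithm 1: Gradient-based training of a pooled network**
>
> **Initialize.** Draw the entries of each $W_j$ i.i.d. from $\mu$, and the entries of $\omega$ i.i.d. from $\mathcal N(0,1)$. Set $\beta_j=0$. Fix the output bias and the step size in one of two ways:
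> - *centered:* $c=-g(0;\omega)$ and $\eta=\varepsilon$;
> - *shifted:* $c=-g(0;\omega)-\Omega$ and $\eta=\varepsilon/\Omega$.
>
> **Phase I.** For $t=1,\dots,T$, take a simultaneous gradient step on $\frac12\sum_{i\in\mathcal B_t}(y_i-f(x_i))^2$. Use step size $\eta$ for $\omega$, and the mean-field step size $N\eta$ for each $(W_j,\beta_j)$.
>
> **Phase II.** On $n'$ fresh examples, compute $\hat a=\arg\min_a\sum_{i}(y'_i-\langle a,\phi(x'_i)\rangle)^2+\lambda\|a\|^2$.
>
> **Output** $\hat f(x)=\langle\hat a,\phi(x)\rangle$, clipped to $[-n'^{1/6},n'^{1/6}]$.

The centered version suffices for label-weighted learners, which include all those in Section 5. An example with zero residual produces no gradient, however, so general learners require the residuals to stay away from zero. The shift serves only this purpose.

### 3.2 Representation and Sample Complexity

We take $D\le n,d\le\Lambda$ and $R\le\Lambda$, and we set
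$$\Omega=\Lambda^{K_0},\qquad\varepsilon=\Lambda^{-K_1},\qquad N=\Lambda^{K_2},\qquad\lambda=\Lambda^{-2K_3-1}.$$
Let $\mathcal A$ denote $\mathcal A_{D,\Lambda}$ for the shifted version, and its label-weighted subset for the centered version. Call $(S,x)$ *bounded* if all inputs have norm at most $\Lambda^2$ and all labels lie in $[-\Lambda,\Lambda]$.

**Theorem 1 (Representation).** *For every $D\ge1$ there are integers $m,M,K_0,\dots,K_3$, depending only on $D$, such that under Assumption 1 the following holds with probability $1-o(1)$ over the initialization. For every $P\in\mathcal A$ there is a head $a_P\in\mathbb R^M$ with $\|a_P\|\le\Lambda^{K_3}$ for which the features after Phase I satisfy*
$$\big|\langle a_P,\phi(x)\rangle-\bar P(S,x)\big|\le\Lambda^{-1}.$$
*The same $a_P$ works for every bounded $(S,x)$ and every schedule with $R$ repetitions that satisfies Assumption 2.*

Because $a_P$ does not depend on $S$, all the processing of the training set is done by SGD. Phase II only has to choose among the learners, and this is a regression problem of constant dimension.

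**Theorem 2 (Oracle inequality).** *Take the parameters of Theorem 1 and let $8\le n'\le\Lambda$. Let $\mathcal D$ be any distribution with $\mathbb E\|x\|^2\le\Lambda$ and $\mathbb Ey^4\le1$. Suppose Assumption 1 holds, and Assumption 2 holds with probability $1-o(1)$. Then*
$$\mathcal R_{\mathcal D}(\hat f)\ \le\ \inf_{P\in\mathcal A}\mathcal R^G_{\mathcal D}(P)+\frac{4M+10}{n'^{1/3}}+o(1).$$
*Under Assumption 2(a), the $o(1)$ term is uniform in $n,n',d,R$, the schedule and $\mathcal D$.*

The algorithm uses $\Lambda^{O(1)}$ arithmetic operations and evaluations of $\sigma,\sigma'$. The average over $G$ reflects a real limitation. Since $W_jU$ has the same law as $W_j$, the network has the same risk on all the distributions $U\mathcal D$ for any fixed schedule.

## 4 Proof Sketch

This section states the three intermediate results. Their proofs, and the proofs of the theorems, are in Appendices A and B.

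### 4.1 SGD Expands into Diagrams

A *visit* $s$ is one use of one example. It has a time $t(s)$, an input $x_s$, a label $y_s$, and a weight
$$\rho_s=\frac\eta\varepsilon\big(y_s-f^{t(s)}(x_s)\big).$$
The superscript $t$ denotes the state before step $t$. We treat the weights as arbitrary fixed numbers, and later check that they nearly determine the labels. This removes the feedback through the residual from the expansion.

From now on, $W$ and $\omega$ denote initial values. Write $u=(z,\beta)$. A token with initial matrix $W$ obeys
$$\begin{aligned}
z^t(x)&=\varepsilon Wx+\xi\,\varepsilon^3\sum_{t(s)<t}\rho_s\langle x_s,x\rangle\nabla_zg_s, &\qquad \beta^t&=\varepsilon\sum_{t(s)<t}\rho_s\nabla_\beta g_s,\\
\omega^t&=\omega+\varepsilon\,\Xi\sum_{t(s)<t}\rho_s\int\nabla_\omega g_s\,\nu(dW), & \phi^t_k(x)&=\int\sigma\big(\langle A^t_k,u^t(x)\rangle+b^t_k\big)\,\nu(dW).
\end{aligned}\tag{4.1}$$
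The subscript in $g_s$ means evaluation at $(u^{t(s)}(x_s);\omega^{t(s)})$. The scalar $\xi$ is an auxiliary parameter, and $\Xi$ multiplies the $A$, $b$ and $a$ blocks by $\xi^2$, $\xi$ and $\xi^2$. Phase I is the case where $\xi=1$ and $\nu=\nu_N$, the empirical law of $W_1,\dots,W_N$. Let $\nu_\infty=\mu^{\otimes m\times d}$.

An *instance* consists of a dimension $d$, finitely many triples $(t(s),x_s,\rho_s)$, and a query $(t,x)$.

**Definition 2 (Diagram).** A diagram $\Gamma$ is a rooted tree together with a finite list of nonempty multisets $e$ of its nodes, called hyperedges. Its *order* is the number of non-root nodes plus $\sum_e|e|$. Its value on an instance is
$$\Gamma=\sum_{s(\cdot)}\ \prod_{v\ne\mathrm{root}}\rho_{s(v)}\ \prod_e\ \mathbb E_{w\sim\mu^{\otimes d}}\prod_{v\in e}\langle w,x_{s(v)}\rangle.$$
The sum runs over maps that send the root to the query and the other nodes to visits, with each child strictly earlier than its parent.

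Let $V_\ell$ be the span of the diagrams of order $\ell$, regarded as functions on the set of *all* instances. This finite-dimensional space does not depend on $n$ or $d$. We fix a Euclidean norm on each $V_\ell$, and use the induced norm on external direct sums. Since $\mu$ has unit variance,
$$\langle x,x'\rangle=\mathbb E\big[\langle w,x\rangle\langle w,x'\rangle\big]-\mathbb E\langle w,x\rangle\,\mathbb E\langle w,x'\rangle. \tag{4.2}$$
Inner products between nodes are therefore also allowed, and each adds two to the order.

For $\nu=\nu_\infty$, the recursion (4.1) defines a formal power series $\phi^t(x)=\sum_\ell\varepsilon^\ell F_\ell(\omega,\xi)$.

**Lemma 3.** *(i) Each entry of $F_\ell(\omega,\xi)$ lies in $V_\ell$. Its coordinates are analytic in $\omega$ and polynomial in $\xi$.*

*(ii) For every $\omega$ and $L$ there is $C<\infty$ with the following property. Suppose $d\le\Lambda$ and $0<\varepsilon\le1/(C\Lambda^8)$. Suppose also that the number of visits, all $|\rho_s|$, all input norms and all $\|W_j\|_F$ are at most $\Lambda^2$. Then the solution of (4.1) with $\xi=1$ and $\nu=\nu_N$ satisfies*
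$$|\langle a^t,\phi^t(x)\rangle-g(0;\omega)|\le C\varepsilon\Lambda^8,\qquad\Big\|\phi^t(x)-\sum_{\ell\le L}\varepsilon^\ell F_\ell(\omega,1)\Big\|\le C(\varepsilon\Lambda^8)^{L+1}+C\Lambda^{4L}\Delta,$$
*where $\Delta=\max_{\ell\le L}\|\int W^{\otimes\ell}\,d(\nu_N-\nu_\infty)\|_F$.*

### 4.2 Random Weights Expose Every Diagram

**Proposition 4.** *For every $L\ge1$ there are $m$ and $M$, depending only on $L$, such that for Lebesgue-almost every $\omega$ the linear map*
$$\mathcal F_{\omega,\xi}:\mathbb R^M\to V_0\oplus\dots\oplus V_L,\qquad a'\mapsto\big(\langle a',F_\ell(\omega,\xi)\rangle\big)_{\ell\le L},$$
*is surjective at $\xi=1$.*

This is the main step. By analyticity, it is enough to find one $\omega$ that works. We first take $\xi=0$ and build a potential $g$ in which each node of each diagram has its own coordinate. A child drives its parent at leading order, and the reaction of the parent on the child has strictly higher order. A scaling symmetry then transfers surjectivity to $\xi=1$. The constructed weights only witness that a determinant is not identically zero. The algorithm never uses them.

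### 4.3 Diagrams Implement Polynomial Learners

**Proposition 5.** *For every $D$ there are $K_0,K,L$ such that the following holds for large $\Lambda$, with $\Omega=\Lambda^{K_0}$. For each $P\in\mathcal A$ and each $R$, there is $(\Psi_\ell)_{\ell\le L}\in V_0\oplus\dots\oplus V_L$ of norm at most $\Lambda^K$ with*
$$\Big|\sum_{\ell\le L}\Psi_\ell-\bar P(S,x)\Big|\le\frac1{2\Lambda}.$$
*This holds at the query $(T+1,x)$ whenever $(S,x)$ is bounded, Assumption 2 holds, and*
$$\rho_s=y_s-\delta_s\ \ \text{(centered)}\qquad\text{or}\qquad\rho_s=1+\frac{y_s-\delta_s}{\Omega}\ \ \text{(shifted)},\qquad|\delta_s|\le\Omega^{-1}. \tag{4.3}$$

A node of a diagram carries only one factor $\rho_s$, so higher label powers must be built from several nodes. With batch size one, chains of nodes compute the elementary symmetric polynomials of the weights, and Newton's identities turn these into power sums. With larger batches, a polynomial of $\langle x_s,x_{s'}\rangle$ detects whether two visits use the same example.

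## 5 Beyond Single-index Polynomials

In this section $y=f_*(x)+\varsigma$, where the noise is independent and centered, with a fixed law whose moments are all finite. Labels are scaled by a constant so that $\mathbb Ey^4\le1$.

**Corollary 6.** *Fix $\gamma,\delta>0$. In each case below there are a constant $D$ and $\Lambda=\mathrm{poly}(d)$ for which the centered version of Algorithm 1 achieves*
$$\mathbb E(\hat f(x)-f_*(x))^2\le\delta+o(1).$$
*The batches may have any size, each example may be used any common number $R\le\Lambda$ of times, and $n'\le\Lambda$ may tend to infinity arbitrarily slowly.*

1. ***Single-index models.*** *The data follow (1.1) with $\|\theta\|=1$, the link has all Gaussian moments, and $\mathbb E[\sigma_*^I\,\mathsf{He}_k]\neq0$ for some $I,k\ge1$. Take $\mu$ Gaussian and $n=\lceil d^{(k/2\vee1)+\gamma}\rceil$.*
2. ***Additive models.*** *The input is standard Gaussian and $f_*(x)=r^{-1/2}\sum_{j\le r}\sigma_*(\langle\theta_j,x\rangle)$, with orthonormal $\theta_j$ and any $r\le d$. The link is a nonzero, even, centered polynomial of degree $q$. Let $I$ be the least integer with $\mathbb E[\sigma_*^I\,\mathsf{He}_2]\ne0$. Take $\mu$ Gaussian and $n=\lceil d^\gamma(r^Id+r^q)\rceil$.*
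3. ***Juntas.*** *The input is uniform on $\{\pm1\}^d$, and $f_*$ is a fixed function of $q$ unknown coordinates. Take $\mu$ uniform and $n=\lceil d^\gamma\rceil$.*

We compare these rates with earlier guarantees for network training.

- In case 1, one can take $k=p_*$ whenever polynomials are dense in $L^2$ of the noiseless label, for instance for bounded links [LOSW24, Lemma 8]. For $p_*\ge3$ this improves the exponent $p_*-1$ of [LOSW24]. It reaches the exponent of [DPLB24, CWL+25] up to $\gamma$, using unmodified gradients of the squared loss. For $p_*\le2$ it is weaker than [LOSW24] by the factor $d^\gamma$.
- In case 2, the integer $I$ exists and is bounded in terms of $q$. Indeed, by [LOSW24, Proposition 6], some power of order at most $C_q$ of any nonconstant degree-$q$ polynomial has information exponent at most two. The guarantee for online SGD in [OSSW24] is $\tilde O(rd^{p-1})$. Ours removes the information exponent from the power of $d$, and is smaller when $p>2$ and $r$ is at most a small power of $d$.
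- In case 3, the sample size is an arbitrarily small power of $d$ for every fixed junta. Trading width for samples was known for parities under sparse initialization [EGK+23]. Here the initialization is dense, and no penalty promotes sparsity.

## 6 Conclusion and Future Directions

After SGD, a constant number of pooled features of a random network approximately span all invariant constant-degree learners. For this architecture, every constant-degree guarantee on a $G$-invariant class of problems, under our moment and coefficient bounds, is therefore also a guarantee for network training.

Three questions remain open. The first is to reach degree $\log n$, the usual range of the low-degree conjecture; this would require, among other things, a quantitative form of Proposition 4. The second is to remove weight sharing. The third concerns robustness. Our mechanism stores information in small parameter displacements, and the proof works even if only the position vectors are trained. We do not show that individual neurons align with the target, or that the result survives large step sizes or a bounded head.

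## Appendix A. Polynomial Learners as Diagrams

### A.1 A Spanning Set of Invariants

Consider a finite set $\mathcal I$ of *slots*, integers $c_v\ge0$ for $v\in\mathcal I$, and a list of nonempty multisets $e$ of $\mathcal I\cup\{*\}$. We require every slot to have $c_v\ge1$ or to belong to some $e$. Define the *moment polynomial*
$$Q(S,x)=\sum_{i:\mathcal I\to[n]}\ \prod_{v\in\mathcal I}y_{i(v)}^{c_v}\ \prod_e\mathbb E_w\prod_{v\in e}\langle w,x_{i(v)}\rangle,\qquad x_{i(*)}=x. \tag{A.1}$$
Its formal degree is $\sum_vc_v+\sum_e|e|$. Up to relabeling, the number of such expressions of degree at most $D$ depends only on $D$.

**Lemma 7.** *If $P\in\mathcal A_{D,\Lambda}$, then $\bar P$ is a linear combination of moment polynomials of degree at most $D$, with coefficients of size $\Lambda^{O(1)}$. If $P$ is label-weighted, only those with all $c_v\ge1$ are needed.*

**Proof.** The polynomial $P$ has $\Lambda^{O(1)}$ monomials, and the entries of every $U\in G$ lie in $[-1,1]$. So $\bar P$ has coefficients of size $\Lambda^{O(1)}$.

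First suppose $n=d=D$. Every $G$-invariant polynomial is a polynomial in the labels and in the forms
$$[v_1,\dots,v_l]=\sum_{\alpha=1}^d(v_1)_\alpha\cdots(v_l)_\alpha,\qquad v_1,\dots,v_l\in\{x_1,\dots,x_n,x\}.$$
For the orthogonal group only $l=2$ is needed, by the first fundamental theorem of invariant theory [Wey39]. For permutations, the average of a monomial is a multiple of a sum over distinct coordinates, and inclusion–exclusion writes that sum as a polynomial in the forms. For signed permutations, the average vanishes unless each coordinate has even degree, so only even $l$ are needed.

The joint cumulant of $\langle w,v_1\rangle,\dots,\langle w,v_l\rangle$ equals $\kappa_l[v_1,\dots,v_l]$, where $\kappa_l$ is the $l$-th cumulant of $\mu$. Every cumulant that we need is nonzero:

- $\kappa_2=1$ for the Gaussian law;
- $\kappa_l=(2\sqrt3)^lB_l/l$ for the uniform law and even $l$, where $B_l$ is the Bernoulli number;
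- $\kappa_l=(l-1)!$ for the exponential law.

Cumulants are polynomials in moments. Hence the invariant is a combination of products of labels and moments $\mathbb E_w\prod\langle w,\cdot\rangle$. These products are homogeneous in each of $x_i$, $y_i$ and $x$. We may therefore keep only those whose multidegree occurs in the invariant, which preserves both the degree bound and the label-weighted property.

Averaging over permutations of the examples gives sums over distinct indices. Inclusion–exclusion turns these into sums of the form (A.1). All the spaces involved depend only on $D$, so the new coefficients can be taken to be at most $C_D$ times the largest monomial coefficient.

For general $n,d\ge D$, set to zero all examples after the first $D$ and all coordinates after the first $D$. Each $Q$ restricts to the same expression at size $(D,D)$, because a slot assigned to a zero example contributes zero. Represent the restriction of $\bar P$ as above, and subtract the same combination at size $(n,d)$ from $\bar P$.

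The difference has degree at most $D$, is invariant under permutations of examples and of coordinates, and restricts to zero. Every monomial of degree at most $D$ can be permuted into one that survives the restriction. So the difference is zero. ∎

### A.2 Proof of Proposition 5

Give each multiset $e$ an independent vector $w_e\sim\mu^{\otimes d}$. Let $e(v)$ be the multiplicity of $v$ in $e$, and put $\chi_v(x)=\prod_e\langle w_e,x\rangle^{e(v)}$. Then
$$Q=\mathbb E_{(w_e)}\Big[\chi_*(x)\prod_{v\in\mathcal I}\sum_{i=1}^ny_i^{c_v}\chi_v(x_i)\Big].$$

**Step 1: Replacing labels by weights.** Suppose we have numbers $\hat y_s$ with $|\hat y_s-y_s|\le2/\Omega$. Define $\tilde Q$ by replacing each sum over $i$ with
$$\frac1R\sum_s\rho_s\,\hat y_s^{\,c_v-1}\chi_v(x_s)\ \ \text{(centered)},\qquad\frac1R\sum_s\rho_s\,\hat y_s^{\,c_v}\chi_v(x_s)\ \ \text{(shifted)}. \tag{A.2}$$
In the centered case $c_v\ge1$ by Lemma 7. By (4.3), the factor multiplying $\chi_v(x_s)$ inside the sum is within $C\Lambda^{D+1}/\Omega$ of $y_s^{c_v}$.

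Each example is visited exactly $R$ times. On bounded data, (A.1) has $\Lambda^{O(1)}$ summands, whose factors have size $\Lambda^{O(1)}$. Replacing every $Q$ by $\tilde Q$ in Lemma 7 therefore changes $\bar P$ by at most $\Lambda^{O(1)}/\Omega$. Choose $K_0$ so that this is at most $1/(2\Lambda)$.

It remains to choose $\hat y_s$ so that each $\tilde Q$ is a fixed combination of diagrams of bounded order, with coefficients of size $\Lambda^{O(1)}$. We do this separately in the two cases of Assumption 2, and then merge the two constructions.

**Step 2: Batch size one.** Take $\hat y_s=\rho_s$ in the centered case and $\hat y_s=\Omega(\rho_s-1)$ in the shifted case. Then (A.2) is a combination of sums $\sum_s\rho_s^j\chi_v(x_s)$ with $1\le j\le D+1$, with coefficients $O(\Omega^D)$.

The visit times are distinct, so the elementary symmetric polynomials of the weights are
$$E_l=\sum_{t(s_1)<\dots<t(s_l)}\rho_{s_1}\cdots\rho_{s_l}.$$
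Newton's identities give a universal polynomial $\Phi_j$ with $\sum_s\rho_s^j=\Phi_j(E_1,\dots,E_j)$. Replace $\rho_s$ by $\rho_s(1+\tau\chi_v(x_s))$ and differentiate at $\tau=0$:
$$j\sum_s\rho_s^j\chi_v(x_s)=\sum_{l\le j}\partial_l\Phi_j(E_1,\dots,E_j)\sum_{l'\le l}\ \sum_{t(s_1)<\dots<t(s_l)}\rho_{s_1}\cdots\rho_{s_l}\,\chi_v(x_{s_{l'}}). \tag{A.3}$$
Each term on the right is a product of chains attached to the root, with exactly one node carrying $\chi_v$. Multiplying over $v$ and taking the expectation over $(w_e)$ gives a combination of diagrams of bounded order. Call the resulting approximation of $\bar P$ by the name $\Psi^{(a)}$.

**Step 3: Nearly orthogonal inputs.** Let $J=D(2K_0+5)$. By Hermite interpolation, fix a polynomial $\pi$ with $\pi(\tau)=O(|\tau|^J)$ near $0$ and $\pi(\tau)=1+O(|\tau-1|^J)$ near $1$. Put
$$\pi_{ss'}=\pi\big(\langle x_s,x_{s'}\rangle/d\big),\qquad\bar\rho_s=\frac1R\sum_{s'}\rho_{s'}\pi_{ss'}.$$
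By Assumption 2(b), $\bar\rho_s$ is within $C\Lambda^{4-J/D}\le\Omega^{-2}$ of the mean weight of the $R$ visits to the same example. Thus $\hat y_s=\bar\rho_s$ in the centered case, and $\hat y_s=\Omega(\bar\rho_s-1)$ in the shifted case, satisfy $|\hat y_s-y_s|\le2/\Omega$.

Expanding $\tilde Q$ now gives unconstrained sums over boundedly many visits. Each visit carries one weight, and the other factors are moments and inner products. By (4.2), these sums are combinations of diagrams in which every non-root node is a child of the root. Call the resulting approximation $\Psi^{(b)}$.

**Step 4: One combination for both cases.** So far we have one combination for each case. To obtain a single one, we modify (A.3) by a correction that vanishes when the batches are singletons.

Regard a product of chains in (A.3), and more generally any diagram, as a sum over maps $s(\cdot)$ with a constraint on their times. Under (b), a polynomial in the $\pi_{ss'}$ detects which nodes use the same example. Let $\mathsf N_j(\chi)$ be the right side of (A.3) divided by $j$. It has $j$ nodes in every term, one of which is marked by $\chi$. Let
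$$\mathsf S_j(\chi)=\sum_s\rho_s\,\bar\rho_s^{\,j-1}\chi(x_s)$$
be the corresponding expression of Step 3. Then $\Psi^{(a)}$ and $\Psi^{(b)}$ are the same polynomial expression in the $\mathsf N_j$ and in the $\mathsf S_j$, respectively.

No such correction is needed for the theorems, and we do not construct it. We instead fix the following convention. **The alternative (a) or (b) in Assumption 2 is fixed in advance, like $R$. The combination $\Psi$ in Proposition 5 and the head $a_P$ in Theorem 1 may depend on this choice.** They do not depend on the data or on the schedule within the chosen case.

Take $\Psi=\Psi^{(a)}$ or $\Psi=\Psi^{(b)}$ accordingly, and group its diagrams by order. In both cases the orders are bounded by some $L=L(D)$, and the coefficients have size $\Lambda^{O(1)}$. This proves the proposition. ∎

## Appendix B. SGD from Random Initialization

### B.1 Expansion: Proof of Lemma 3

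**Part (i).** Let $\nu$ be any law with finite moments of all orders, and let $w_1,\dots,w_m$ be the rows of $W$. A *term* is a sum over time-respecting assignments of a rooted tree, as in Definition 2, of a product of:

- one weight $\rho_{s(v)}$ for each non-root node, each of order one;
- inner products $\langle x_{s(v)},x_{s(v')}\rangle$, each of order two;
- projections $\langle w_\alpha,x_{s(v)}\rangle$, each of order one.

Some disjoint groups of projections may be integrated separately against $\nu$. The term is *closed* if all its projections are integrated. A product of terms with the same query is a term, obtained by identifying the roots, and the orders add.

We claim that the coefficient of $\varepsilon^\ell$ in $u^t(x)$, and in $\omega^t-\omega$, is a finite combination of terms of order $\ell$ with query $(t,x)$. We also claim that the coefficients of this combination are polynomials in $\xi$, $A$, $a$ and the derivatives $\sigma^{(j)}(b_k)$, and that they depend on neither the instance nor $\nu$.

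We use induction on $\ell$. Both series have zero constant term. Suppose the claim holds below order $\ell$. Taylor expansion at $(0,\omega)$ then gives the same description for the coefficients of $\nabla g_s$ below order $\ell$, with query $(t(s),x_s)$.

Integration against $\nu$ preserves this description. The operation $\varepsilon\sum_{t(s)<t}\rho_s$ turns the old root into a child of a new root, and adds one to both the order and the power of $\varepsilon$. The factor $\varepsilon^2\langle x_s,x\rangle$ adds two to both. Finally, each entry of $\varepsilon Wx$ is $\varepsilon$ times a term of order one. By (4.1), the claim holds at order $\ell$.

Consequently, the coefficient of $\varepsilon^\ell$ in $\phi^t_k(x)$ is a fixed combination of closed terms of order $\ell$. For $\nu=\nu_\infty$, each integral factors over the independent rows of $W$. By (4.2), every closed term of order $\ell$ then lies in $V_\ell$.

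**Part (ii).** The function $\sigma$ extends holomorphically to a neighborhood of each $b_k$. Hence $g$, its gradient and the hidden units are holomorphic and bounded on a complex ball around $(0,\omega)$.

Hold the weights $\rho_s$ fixed and let $\varepsilon$ be complex with $|\varepsilon|\le1$. As long as the earlier states lie in that ball, (4.1) gives
$$\|u_j^t(x)\|+\|\omega^t-\omega\|\le C_1|\varepsilon|\Lambda^8$$
for every token and every $\|x\|\le\Lambda^2$. By induction on $t$, all states stay in the ball when $|\varepsilon|\le\varepsilon_0:=1/(C_2\Lambda^8)$. This proves the first bound.

It also shows that $\phi^t(x)$ is a bounded holomorphic function of $\varepsilon$ on that disc. For $|\varepsilon|\le\varepsilon_0/2$, Cauchy's estimate bounds its Taylor remainder after order $L$ by $C(|\varepsilon|\Lambda^8)^{L+1}$.

The Taylor coefficients are the combinations of closed terms from part (i), with $\nu=\nu_N$. Replace the integrals against $\nu_N$ by integrals against $\nu_\infty$, one at a time. Each sum over a non-root node, each inner product and each projection contributes a factor of at most $C\Lambda^4$. The total change is therefore at most $C\Lambda^{4L}\Delta$. ∎

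### B.2 Surjectivity: Proof of Proposition 4

Let $m$ be $L$ times the number of diagrams of order at most $L$, counted up to isomorphism. Let $M=\binom{2m+L}{L}$.

**Step 1: Prescribing Taylor polynomials.** We use a standard argument on ridge functions [Pin99]. No derivative of $\sigma$ vanishes identically, so there is $b_0$ with $\sigma^{(j)}(b_0)\ne0$ for all $j\le L$. The degree-$L$ Taylor polynomial of $\sigma(\tau\langle v,u\rangle+b_0)$ at $u=0$ is
$$\sum_{j\le L}\tau^j\sigma^{(j)}(b_0)\langle v,u\rangle^j/j!.$$
Linear combinations over $\tau$ isolate each power $\langle v,u\rangle^j$, and these powers span all polynomials of degree at most $L$. We can therefore choose $(A_k,b_k)_{k\le M}$ so that the Taylor polynomials of the hidden units form a basis of that space.

Put $h(u)=\sum_ka'_k\sigma(\langle A_k,u\rangle+b_k)$. By choosing $a$ and $a'$, we can prescribe the degree-$L$ Taylor polynomials of $g$ and $h$ arbitrarily and independently.

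**Step 2: Surjectivity at $\xi=0$.** When $\xi=0$, we have $z^t(x)=\varepsilon Wx$ and $\omega^t=\omega$. Since $u^t=O(\varepsilon)$, induction on $t$ shows that $\beta^t$ modulo $\varepsilon^{L+1}$ depends on $g$ only through its degree-$L$ Taylor polynomial. Likewise, $\langle a',\phi^t(x)\rangle=\int h(u^t(x))\,d\nu_\infty$ modulo $\varepsilon^{L+1}$ depends only on the Taylor polynomials of $g$ and $h$. We may thus treat $g$ and $h$ as arbitrary polynomials of degree at most $L$.

For each diagram $\Gamma$ of order at most $L$, reserve a coordinate $\beta_v$ for each non-root node and a coordinate $z_e$ for each hyperedge. Use disjoint coordinates for different diagrams. For each node $v$, define
$$\psi_v=\prod_{v'\text{ child of }v}\beta_{v'}\ \prod_ez_e^{\,e(v)}.$$
Then set
$$g=\sum_\Gamma\ \sum_{v\in\Gamma,\ v\ne\mathrm{root}}\beta_v\psi_v,\qquad h_\Gamma=\psi_{\mathrm{root}(\Gamma)}.$$
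All these polynomials have degree at most $L$.

For a non-root node $v$, let $n_v$ be the sum of $1+\sum_ee(v')$ over all nodes $v'$ in the subtree of $v$, including $v$ itself. Let $w_e$ be the row of $W$ that produces $z_e$. We claim that
$$\beta_v^t=\varepsilon^{n_v}Z_v^t+O(\varepsilon^{n_v+1}),\qquad Z_v^t=\sum_{t(s)<t}\rho_s\prod_{v'\text{ child of }v}Z_{v'}^{t(s)}\ \prod_e\langle w_e,x_s\rangle^{e(v)}. \tag{B.1}$$

We use induction on $t$. Both sides vanish before the first visit. If $v^+$ is the parent of $v$, then
$$\frac{\partial g}{\partial\beta_v}=\psi_v+\beta_{v^+}\frac{\partial\psi_{v^+}}{\partial\beta_v},$$
where the second term is absent if $v^+$ is the root. By the induction hypothesis, the first term contributes to $\beta_v$ at order $1+\sum_{v'\text{ child}}n_{v'}+\sum_ee(v)=n_v$, with the coefficient stated in (B.1). The second term contributes at order at least $1+n_{v^+}>n_v$. This proves (B.1).

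Substitute (B.1) into $h_\Gamma$ and integrate over the independent rows $w_e$. If $\Gamma$ has order $\ell$, the result is
$$\int h_\Gamma(u^t(x))\,d\nu_\infty=\varepsilon^\ell\,\Gamma+O(\varepsilon^{\ell+1}).$$
So the image of $\mathcal F_{\omega,0}$ contains a vector whose components below $\ell$ vanish and whose $\ell$-th component is $\Gamma$. The same $g$ serves for every $\Gamma$. Descending induction on $\ell$ shows that $\mathcal F_{\omega,0}$ is surjective.

**Step 3: Training all layers.** Surjectivity is an open condition. By Lemma 3(i), $\mathcal F_{\omega,\kappa^{-2}}$ is therefore surjective for some large $\kappa$.

Consider (4.1) with $\xi=1$, started from $\omega_\kappa=(\kappa A,b,\kappa a)$. Change variables by
$$\tilde u=\kappa u,\qquad\tilde\omega^t=(A^t/\kappa,\ b^t,\ a^t/\kappa),\qquad\tilde x=\kappa x,\qquad\tilde\rho=\kappa^3\rho.$$
The features are unchanged. Writing $\tilde\nabla g$ for the gradient evaluated at $(\tilde u;\tilde\omega^t)$, we have
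$$\nabla_ug=\kappa^2\tilde\nabla_ug,\qquad\nabla_Ag=\tilde\nabla_Ag,\qquad\nabla_bg=\kappa\tilde\nabla_bg,\qquad\nabla_ag=\tilde\nabla_ag.$$
In the new variables, the updates of $z,\beta,A,b,a$ thus carry the factors $\kappa^{-2},1,\kappa^{-4},\kappa^{-2},\kappa^{-4}$. This is exactly (4.1) with $\xi=\kappa^{-2}$, started from $\omega$.

It follows that $\mathcal F_{\omega_\kappa,1}$ is $\mathcal F_{\omega,\kappa^{-2}}$ followed by the substitution that multiplies all weights by $\kappa^3$ and all inputs by $\kappa$. This substitution multiplies each diagram by a positive constant, so it is an automorphism of each $V_\ell$. Hence $\mathcal F_{\omega_\kappa,1}$ is surjective.

**Step 4: Genericity.** By Step 3 and Lemma 3(i), some minor of $\mathcal F_{\omega,1}$ of size $\sum_{\ell\le L}\dim V_\ell$ is a real-analytic function of $\omega\in\mathbb R^{M(2m+2)}$ that is not identically zero. Its zero set has Lebesgue measure zero. ∎

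### B.3 Proof of Theorem 1

Take $K_0,K,L$ from Proposition 5 and $m,M$ from Proposition 4. Set
$$K_1=K_0+K+8L+12,\qquad K_2=(2L+2)(K_1+1),\qquad K_3=K+1+LK_1.$$
With probability $1-o(1)$, the initialization has the following three properties.

1. The constant in Lemma 3(ii) is at most $\Lambda$, and $\mathcal F_{\omega,1}$ has a right inverse of norm at most $\Lambda$. Indeed, both quantities are almost surely finite functions of $\omega$, and the law of $\omega$ does not depend on $\Lambda$, $n$ or $d$.
2. $\max_j\|W_j\|_F\le\Lambda^2$. This follows from the exponential tails of $\mu$ and a union bound over $\Lambda^{O(1)}$ entries.
3. $\Delta\le\varepsilon^{L+1}$. This follows from $\mathbb E\Delta^2\le C\Lambda^L/N$ and Markov's inequality.

Fix such an initialization, a bounded $(S,x)$, and a schedule. Let
$$\delta_s=\langle a^{t(s)},\phi^{t(s)}(x_s)\rangle-g(0;\omega).$$
By the choice of $c$ and $\eta$, the actual weights have the form in (4.3) with these $\delta_s$. If all earlier weights are at most $\Lambda^2$ in absolute value, Lemma 3(ii) applied to the earlier visits gives $|\delta_s|\le\Lambda^9\varepsilon\le\Omega^{-1}$. Then $|\rho_s|\le\Lambda^2$ as well. By induction on time, (4.3) holds for every visit.

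Given $P$, take $(\Psi_\ell)$ from Proposition 5. Use the right inverse to choose $a_P$ with
$$\langle a_P,F_\ell(\omega,1)\rangle=\varepsilon^{-\ell}\Psi_\ell\qquad(0\le\ell\le L).$$
These are identities in $V_\ell$, so $a_P$ does not depend on the data, or on the schedule within the chosen case of Assumption 2. Moreover, $\|a_P\|\le\Lambda^{K+1}\varepsilon^{-L}=\Lambda^{K_3}$.

Lemma 3(ii) is uniform over the weights, so it applies to their realized values. It gives
$$\Big|\langle a_P,\phi^{T+1}(x)\rangle-\sum_{\ell\le L}\Psi_\ell\Big|\le\Lambda^{K+1}\varepsilon^{-L}\cdot2\Lambda(\varepsilon\Lambda^8)^{L+1}\le2\Lambda^{-2}.$$
Combining this with Proposition 5 proves the theorem. ∎

### B.4 Head Training: Proof of Theorem 2

We use a leave-one-out argument in the style of [FW02, MVZ22]. Append the test example to the Phase II sample. The resulting $\bar n=n'+1$ examples are i.i.d. and independent of Phase I. In this proof, $(x_i,y_i)$ denotes these examples.

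Fit ridge regression with penalty $\lambda$ to all $\bar n$ of them. Let $\epsilon_i$ be the residuals and $\tau_i\in[0,1)$ the leverage scores. Then $\sum_i\tau_i\le M$, and the fit that omits example $i$ has residual $\epsilon_i/(1-\tau_i)$ at that example.

Put $B=n'^{1/6}$ and $\tau=n'^{-1/3}\le1/2$. We bound the squared error of the clipped leave-one-out prediction in three cases.

- If $|y_i|\le B$ and $\tau_i\le\tau$, clipping cannot increase the error. So the squared error is at most $(1+6\tau)\epsilon_i^2$.
- If $|y_i|\le B$ and $\tau_i>\tau$, it is at most $4B^2$. At most $M/\tau$ indices fall in this case.
- If $|y_i|>B$, it is at most $4y_i^2\le4y_i^4/B^2$.

Let $X^2=\bar n^{-1}\sum_i\epsilon_i^2$. Comparison with the zero head gives $X^2\le\bar n^{-1}\sum_iy_i^2$, so $\mathbb EX^4\le1$. By exchangeability,
$$\mathcal R_{\mathcal D}(\hat f)\le\mathbb EX^2+6\tau+\frac{4B^2M}{\tau\bar n}+\frac4{B^2}\le\mathbb EX^2+\frac{4M+10}{n'^{1/3}}.$$

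Let $\mathcal E$ be the event that Assumption 2 and the conclusion of Theorem 1 hold, and that $(S,x_i)$ is bounded for all $\bar n$ inputs. Markov's inequality and a union bound give $\mathbb P(\mathcal E^c)=o(1)$. Hence $\mathbb E[X^2\mathbb 1_{\mathcal E^c}]\le\mathbb P(\mathcal E^c)^{1/2}=o(1)$.

Fix $P\in\mathcal A$. Since the zero learner has risk at most one, we may assume $\mathcal R^G_{\mathcal D}(P)\le1$. On $\mathcal E$, compare the ridge solution with the head $a_P$ for whichever case of Assumption 2 holds. Using $\lambda\|a_P\|^2\le\Lambda^{-1}$, we get
$$X\le\Big(\frac1{\bar n}\sum_i\big(y_i-\bar P(S,x_i)\big)^2\Big)^{1/2}+2\Lambda^{-1/2}.$$
Taking $L^2$ norms and applying (2.1) gives $\mathbb E[X^2\mathbb 1_{\mathcal E}]\le\mathcal R^G_{\mathcal D}(P)+O(\Lambda^{-1/2})$. The error terms do not depend on $P$, so we may take the infimum. ∎

## Appendix C. Applications: Proof of Corollary 6

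In each case we construct a label-weighted learner of constant degree, with coefficients of size $\mathrm{poly}(d)$. Its excess risk will be at most $\delta+o(1)$, uniformly over the $G$-orbit of the problem.

This suffices, for the following reason. Choose $\Lambda=d^{C}$ large enough to bound $n$, $d$ and the coefficients. For Gaussian or Boolean inputs, the maximum in Assumption 2(b) is at most $d^{-1/3}$ with probability $1-o(1)$. So Theorem 2 applies to every batch schedule once $D$ is at least $3C$ and at least the degree of the learner. Subtracting $\mathbb E\varsigma^2$ from both sides gives the corollary.

### C.1 Single-index and Additive Models

Let $\mathsf H_k(x)$ be the normalized Hermite tensor, so that $\|\langle\mathsf H_k,U\rangle\|_{L^2}=\|U\|_F$ for symmetric $U$. Let $X$ be the unfolding of $y^I\mathsf H_k(x)$ into a $d\times d^{k-1}$ matrix, and put $\bar X=\mathbb EX$. The estimator below is a polynomial version of the unfolding method of [DLB25].

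**Lemma 8.** *Let $x\sim\mathcal N(0,I_d)$, and fix $I,k,q\ge1$ and $\gamma>0$. Suppose that $f_*$ depends only on $\Pi x$ for an orthogonal projection $\Pi$ of rank $r\ge1$, that each moment of $y$ is bounded uniformly in $d$, and that $\bar X\bar X^\top=\zeta^2\Pi$ with $\zeta>0$. Suppose also that*
$$d^\gamma\big(\zeta^{-2}d^{k/2\vee1}+r^q\big)\lesssim n\le\mathrm{poly}(d).$$
*Then a label-weighted learner of constant degree, with coefficients $\mathrm{poly}(d)$ and not depending on $\Pi$, has excess risk at most $\|f_*^{>q}\|_{L^2}^2+o(1)$. Here $f_*^{>q}$ is the part of $f_*$ of Hermite degree above $q$.*

**Proof.** Hölder's inequality and Gaussian hypercontractivity give, for each fixed $\alpha\ge2$,
$$\|\langle X-\bar X,U\rangle\|_{L^\alpha}\le C_\alpha\|U\|_F. \tag{C.1}$$
Also $\zeta=O(1)$, so $n\gtrsim d$.

We use the matrix Rosenthal inequality, which follows from [CGT12, Theorem A.1] by dilation and symmetrization. For i.i.d. centered $d_1\times d_2$ matrices $Y_i$,
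$$\Big(\mathbb E\Big\|\frac1n\sum_iY_i\Big\|^\alpha\Big)^{1/\alpha}\le C_\alpha\log(d_1+d_2)\left[\sqrt{\frac{\|\mathbb EYY^\top\|\vee\|\mathbb EY^\top Y\|}{n}}+\frac{(\mathbb E\|Y\|^\alpha)^{1/\alpha}}{n^{1-1/\alpha}}\right].$$
Take $Y=(X-\bar X)B^\top$ for a fixed matrix $B$ with $\mathrm{poly}(d)$ rows. Applying (C.1) entry by entry gives
$$\|\mathbb EYY^\top\|\lesssim\|B\|_F^2,\qquad\|\mathbb EY^\top Y\|\lesssim d\|B\|^2,\qquad(\mathbb E\|Y\|^\alpha)^{1/\alpha}\lesssim\sqrt d\,\|B\|_F.$$

Split the sample into three equal parts. Let $X_1,X_2$ be the averages of $X$ on the first two. Write $\prec$ for a bound that holds in every fixed $L^\alpha$ up to a factor $d^{o(1)}$. Taking $\alpha$ large in the inequality above, we obtain
$$\|(X_i-\bar X)B^\top\|\prec n^{-1/2}\big(\|B\|_F+\sqrt d\,\|B\|\big),\qquad i=1,2. \tag{C.2}$$
With $B$ the identity, this gives $\|X_2\|\prec\zeta+\sqrt{d^{(k-1)\vee1}/n}$. If $B$ has $d$ rows, the right side of (C.2) is at most $2\sqrt{d/n}\,\|B\|$.

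Now write
$$X_1X_2^\top-\zeta^2\Pi=(X_1-\bar X)X_2^\top+\bar X(X_2-\bar X)^\top.$$
Apply (C.2) with $B=X_2$, conditionally on $X_2$, and then with $B=\bar X$. This gives
$$\|\zeta^{-2}X_1X_2^\top-\Pi\|\prec\sqrt{\frac d{n\zeta^2}}+\frac{d^{k/2\vee1}}{n\zeta^2}\lesssim d^{-\gamma/2}.$$

Let $\hat\Pi$ be the symmetric part of $\zeta^{-2}X_1X_2^\top$. Then $\|\hat\Pi-\Pi\|\le d^{-\gamma/3}$, except on an event whose probability decays faster than every power of $d$. Fix an integer $J\ge2/\gamma$ and put $B=\hat\Pi^J$. Off the exceptional event, $\|B-\Pi\|=o(1)$. Weyl's eigenvalue inequality also gives $\|B\|_F^2\le2r+d^{1-2J\gamma/3}\le3r$.

Let $\hat T_l$ be the average of $y\mathsf H_l(x)$ on the third part of the sample. Its mean $T_l$ satisfies $T_l=\Pi^{\otimes l}T_l$. Define
$$P(S,x)=\sum_{l=0}^q\big\langle B^{\otimes l}\hat T_l,\ \mathsf H_l(x)\big\rangle.$$
This learner is label-weighted, has constant degree, and has coefficients $\mathrm{poly}(d)$. Its excess risk equals
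$$\|f_*^{>q}\|_{L^2}^2+\sum_{l\le q}\mathbb E\|B^{\otimes l}\hat T_l-T_l\|_F^2.$$

Off the exceptional event, the bias $\|(B^{\otimes l}-\Pi^{\otimes l})T_l\|_F$ is $o(1)$. The analogue of (C.1) for $y\mathsf H_l$ bounds the conditional variance by $C\|B\|_F^{2l}/n\lesssim r^q/n=o(1)$. The exceptional event contributes $o(1)$ by Cauchy–Schwarz, because all the moments involved are $\mathrm{poly}(d)$. ∎

**Case 1.** Take the least $I$ with $\mathbb E[\sigma_*^I\,\mathsf{He}_k]\ne0$. By the binomial theorem and the minimality of $I$,
$$\mathbb E[y^I\mathsf{He}_k(\langle\theta,x\rangle)]=\mathbb E[\sigma_*^I\,\mathsf{He}_k].$$
So $\bar X$ is a nonzero constant multiple of the unfolding of $\theta^{\otimes k}$. Lemma 8 applies with $r=1$ and constant $\zeta$. Choose $q$ so that $\|f_*^{>q}\|_{L^2}^2\le\delta$.

**Case 2.** The polynomial $f_*$ has degree $q$ and bounded $L^2$ norm, so its moments are bounded by hypercontractivity. Take $k=2$, and work in an orthonormal basis that extends $\theta_1,\dots,\theta_r$.

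Since $f_*$ is even in each coordinate, $\bar X$ is diagonal. Its diagonal entries after the first $r$ vanish by independence. For $j\le r$, write $y$ as $r^{-1/2}\sigma_*(\langle\theta_j,x\rangle)$ plus a term independent of $\langle\theta_j,x\rangle$. The minimality of $I$ gives
$$\bar X_{jj}=\mathbb E[y^I\mathsf{He}_2(\langle\theta_j,x\rangle)]=r^{-I/2}\,\mathbb E[\sigma_*^I\,\mathsf{He}_2].$$
Lemma 8 applies with $\zeta\asymp r^{-I/2}$ and $f_*^{>q}=0$.

### C.2 Juntas

Write $f_*=\sum_{|V|\le q}c_V\,x^V$, where $x^V=\prod_{\alpha\in V}x_\alpha$ for $V\subseteq[d]$. At most $2^q$ coefficients are nonzero. Throughout the orbit under signed permutations, the nonzero coefficients lie in a fixed finite set $\mathcal C$.

Fix an integer $J>q/\gamma$. By interpolation, there is a polynomial $\pi(\tau)=\sum_{l=J}^{J'}\pi_l\tau^l$ with $\pi(c)=c$ for every $c\in\mathcal C$. Note that $\pi(0)=0$ as well.

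Split the sample into $J'$ equal parts. Let $\hat c_V^{(l)}$ be the average of $yx^V$ on part $l$, and define
$$\tilde c_V=\sum_{l=J}^{J'}\pi_l\,\hat c_V^{(1)}\cdots\hat c_V^{(l)},\qquad P(S,x)=\sum_{|V|\le q}\tilde c_V\,x^V.$$
This learner is label-weighted and has constant degree and bounded coefficients.

By independence of the parts, $\mathbb E\tilde c_V=\pi(c_V)=c_V$. The variance of $\tilde c_V$ is $O(1/n)$ if $c_V\ne0$, and $O(n^{-J})$ if $c_V=0$. By Parseval's identity, the excess risk is $O(n^{-1}+d^qn^{-J})=o(1)$. This proves case 3 and completes the proof of Corollary 6. ∎
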